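# When Posterior Sampling Finds Causal Bounds: Mixing Times in Arbitrary Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how long one must sample in order to bound a non-identifiable causal effect. Zhang & Bareinboim (2021) place a Dirichlet process on each unobserved confounder and explore the posterior by collapsed Gibbs sampling. We determine the mixing time of the random-scan sampler for every fixed diagram with finite observed domains, fixed hyperparameters, and every data set. Up to polynomial factors in the sample size $N$, it equals $e^{N\Delta}$, where $\Delta$ is a likelihood barrier in a finite-dimensional family of causal models. No sampler that changes one observation or one confounder at a time has a smaller exponent. For almost every observational distribution we then prove a dichotomy for warm starts. If the compatible causal models form a connected set, the sampler that updates one whole observation at a time needs $\Theta(N^2)$ steps. Otherwise it needs exponentially many. A sufficient graphical condition guarantees asymptotically sharp bounds after polynomially many steps. In contrast, with three binary variables the reported interval can miss the true effect by $0.8$ for exponentially long, on an open set of positive distributions.

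## 1. Introduction

This paper concerns the cost of bounding a causal effect from observational data and a causal diagram. When confounding prevents identification, many structural causal models (SCMs) agree with the data, and one wants the range of the effect over all of them.

For instrumental variables, this range can be found by linear programming (Balke & Pearl, 1997) or explored by Gibbs sampling (Chickering & Pearl, 1996). Zhang & Bareinboim (2021) extended the second approach to arbitrary diagrams. They use one independent discrete confounder per bi-directed clique, and report the extreme effects seen by a collapsed Gibbs sampler. Finitely many latent states suffice (Rosset et al., 2018; Zhang et al., 2022), so sharp bounds solve a polynomial program (see also Duarte et al., 2024). Bellot (2026) characterizes when that program is linear, for c-components with at most two hidden causes.

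These results show that the right models are present in the parameter space. They leave open whether the sampler reaches them. The closest mixing results we know concern mixtures, which have a single latent allocation variable. They include lower bounds for Gaussian mixtures (Tosh & Dasgupta, 2014), polynomial bounds for a specially designed chain (Mou et al., 2019), and an $N^2$ diffusion limit in the prior case (Ascolani et al., 2026). In a causal diagram, several independent allocation variables act on the same mechanisms, and the model need not be convex.

Our contributions are the following. Throughout, the diagram, its finite observed domains and the hyperparameters are fixed.

1. We determine the worst-start mixing time up to polynomial factors, for every diagram and every data set. The lower bound holds for all local samplers (Thm. 1).
2. For almost every distribution, the warm-start mixing time of the observation-wise sampler is either quadratic or exponential. The connectedness of the set of compatible models decides which (Thm. 2).
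3. We characterize the bi-directed graphs for which mixing is polynomial whatever the directed edges, domains and data (Corol. 1). We also derive guarantees and failures for the reported bounds (Thm. 4).

Several ideas come from earlier work. Barrier laws for Metropolis chains on a fixed state space are classical (Holley & Stroock, 1988). Here the state space grows with $N$ and the parameter is infinite-dimensional. We use the Carathéodory reduction of Rosset et al. (2018), a spare-state argument familiar from neural networks (Kuditipudi et al., 2019), comparison with uncollapsed sampling (Liu, 1994), and weak Poincaré inequalities (Andrieu et al., 2022). Proofs are in the Appendix.

### 1.1. Preliminaries

Let $\mathcal G$ be a causal diagram over variables $\boldsymbol V$ with $d\ge2$ joint values. A *c-clique* is a set of nodes pairwise joined by bi-directed arrows. Each maximal c-clique, including singletons, receives an exogenous parent $R$. Let $m$ be the number of these.

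A *model* $\theta$ has $m+|\boldsymbol V|$ *factors*: a weight vector $w_R$ on finitely or countably many states for each $R$, and a kernel $\kappa_V(\cdot\mid pa_V,r_V)$ for each $V$. A kernel with its arguments fixed is a *row*. The observational distribution is
$$P_\theta(\boldsymbol v)=\sum_{\boldsymbol r}\prod_Rw_R(r_R)\prod_V\kappa_V(v\mid pa_V,r_V).$$
We write $q_\theta(\boldsymbol r\mid\boldsymbol v)$ for the conditional law of the exogenous states. We fix a target $\psi(\theta)=P_\theta(\boldsymbol y\mid\mathrm{do}(\boldsymbol x))$. Models give exactly the pairs $(P,\psi)$ given by SCMs compatible with $\mathcal G$ (Zhang et al., 2022, Thm. 1).

Let $\Theta_k$ be the compact set of models with $k$ states per exogenous variable, and put $K=2d$. The *fiber* of $P$ is $\mathcal F(P)=\{\theta\in\Theta_K:P_\theta=P\}$.

The prior $\Pi$ sets $w_R(i)=\beta_{R,i}\prod_{j<i}(1-\beta_{R,j})$ with sticks $\beta_{R,i}\sim\mathrm{Beta}(1,\alpha_R)$. It draws each row of $\kappa_V$ from $\mathrm{Dir}(\lambda_V)$. All draws are independent and all hyperparameters are positive.

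Data $\boldsymbol v_1,\dots,\boldsymbol v_N$, with $N\ge2$, have empirical distribution $\hat P$ and likelihood $L(Q)=\prod_nQ(\boldsymbol v_n)$. Put $L(\theta)=L(P_\theta)$, $Z_N=\int L\,d\Pi$ and $d\Pi_N=L\,d\Pi/Z_N$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the diagram, the domains and the hyperparameters.

## 2. Characterizing the Mixing Time of Posterior Sampling

Each $R$ partitions the observations according to its value. The collapsed state is the tuple $\sigma=(\sigma_R)$ of these partitions. Let $p_\theta(\sigma)$ be the probability under $\theta$ of the data together with $\sigma$, and let $p(\sigma)=\int p_\theta(\sigma)\,d\Pi$. The posterior is $\pi=p/Z_N$. Write $\sigma_{-n}$ for $\sigma$ with observation $n$ removed, and $\sigma_{-R}$ for $\sigma$ with the partition $\sigma_R$ removed.

**Definition 1 (Samplers).** The *single-site sampler* picks $(n,R)$ uniformly and redraws the block of $n$ in $\sigma_R$ from its conditional law under $\pi$. The *observation-wise sampler* picks $n$ uniformly and redraws its $m$ blocks jointly. A *local sampler* is any Markov chain with stationary law $\pi$ in which every transition preserves some $\sigma_{-n}$ or some $\sigma_{-R}$.

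The first two are our *Gibbs samplers*. They use, in random order, the updates of Zhang & Bareinboim (2021) and the joint updates of Zhang et al. (2022). Local samplers need not be reversible. They may split and merge blocks (Jain & Neal, 2004), or even redraw one entire partition exactly.

Let $t_{\rm mix}$ be the number of steps needed to come within total variation distance $1/4$ of $\pi$ from every initial state.

**Definition 2 (Barrier).** The barrier $\Delta=\Delta(\hat P)$ is the infimum of all $a\ge0$ such that any $\theta,\theta'\in\Theta_K$ are joined by a continuous path in $\Theta_K$ on which
$$L\ge e^{-Na}\min\{L(\theta),L(\theta')\}.$$

The barrier does not depend on the prior. Straight segments show that $\Delta\le(m+|\boldsymbol V|)\log2$.

### 2.1. Paths of Canonical Models

We first show that $K$ states can represent deformations of causal models as well as individual models.

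**Definition 3 (Move).** A *move through $R$* changes only the state set and weights of $R$ and the kernels of its children. A *chain* is a finite sequence of models related by moves.

Replacing one factor, renumbering the states of one variable, and *padding* one variable with states of weight zero are all moves.

**Lemma 1.**

*(a) Every model is joined to a model in $\Theta_K$ by a chain on which $P_\theta$ and $\psi$ are constant. If it starts in $\Theta_k$, $k\ge K$, the chain needs at most $k$ states per variable.*

*(b) If a chain of finite models has both ends in $\Theta_K$, the ends are joined by a path in $\Theta_K$ whose distributions lie in the convex hull of those of the chain.*

*(c) If a chain of arbitrary models has both ends in $\Theta_K$ and $L>\gamma$ throughout, the ends are joined by a path in $\Theta_K$ on which $L>\gamma$.*

*(d) If $\mathcal F(P)$ is connected, so is $\mathcal F_k(P)=\{\theta\in\Theta_k:P_\theta=P\}$ for all $k\ge K$.*

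For $\theta^\circ\in\Theta_K$, let $B(\theta^\circ)$ be the set of models in which every weight and kernel entry indexed by the first $K$ states is at least $1-1/N$ times its value in $\theta^\circ$.

**Lemma 2.** *We have $\Pi(B(\theta^\circ))\ge N^{-C}$. Every $\theta\in B(\theta^\circ)$ satisfies $p_\theta\ge c\,p_{\theta^\circ}$, $L(\theta)\ge cL(\theta^\circ)$ and $|\psi(\theta)-\psi(\theta^\circ)|\le C/N$. In particular, $Z_N\ge N^{-C}\max_\theta L(\theta)$.*

### 2.2. The Barrier Law

Let $\theta^\flat$ be obtained from $\theta$ by mixing each row with the uniform row, giving the latter weight $1/N$. Two models are *$\gamma$-linked* if they are joined by a chain whose members all satisfy $L(\theta^\flat)>\gamma$. This divides $\{\theta:L(\theta^\flat)>\gamma\}$ into *$\gamma$-classes*. Local samplers rarely move between classes.

**Lemma 3.** *Let $A$ be a union of $\gamma$-classes. There is a set $S$ of collapsed states for which each of the following has probability at most $N^C\gamma/Z_N$:*

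1. *the event $\mathbb 1_S(\sigma)\ne\mathbb 1_A(\theta)$, under the joint posterior;*
2. *the event that one step of any given stationary local sampler enters or leaves $S$.*

For the converse we need a cheap way to simplify a random infinite model. Up to numbering, $w_R$ consists of the normalized points of a Poisson process $\Gamma_R$ with intensity $\alpha_Rx^{-1}e^{-x}dx$ (Ferguson, 1973). Call a state *heavy* if its point is at least $\delta=e^{-N^2}$.

Let $\mathcal C(\theta)$ consist of the models with the kernels of $\theta$ and with weights $w'_R\le(1+1/N)u_R$. Here each $u_R$ may be any probability vector that is proportional to $w_R$ outside some set of at most $d$ heavy states.

**Lemma 4.** *Let $M_\theta(\sigma)=\sup\{p_{\theta'}(\sigma):\theta'\in\mathcal C(\theta)\cup\Theta_K\}$. Then $\int M_\theta(\sigma)\,d\Pi\le N^Cp(\sigma)$ for every $\sigma$.*

These lemmas yield our first main result.

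**Theorem 1.** *For every diagram, finite domains and hyperparameters, there is a $C$ such that for every data set:*

1. *every local sampler has $t_{\rm mix}\ge N^{-C}e^{N\Delta(\hat P)}$;*
2. *both Gibbs samplers have $t_{\rm mix}\le N^{C}e^{N\Delta(\hat P)}$.*

The data may have empty cells and need not come from the model.

## 3. Refined Characterization for Generic Distributions

The exponent $C$ in Thm. 1 depends on the diagram. For typical data and warm starts, the polynomial case has exponent $2$ in every diagram.

Let $t_{\rm warm}(\epsilon)$ be the number of steps needed to come within total variation distance $\epsilon$ of $\pi$ from every initial law $\mu\le\pi/\epsilon$. The set $\mathcal M=\{P_\theta:\theta\in\Theta_K\}$ is semialgebraic. Let $D$ be its dimension. "Almost every" refers to $D$-dimensional volume on $\mathcal M$.

**Theorem 2.** *For every diagram, almost every $P\in\mathcal M$ and every $b>0$, the following holds for all small enough $\epsilon>0$, all large $N$, and all data with $\|\hat P-P\|_2\le b/\sqrt N$.*

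1. *If $\mathcal F(P)$ is connected, the observation-wise sampler satisfies $cN^2\le t_{\rm warm}(\epsilon)\le CN^2$.*
2. *Otherwise every local sampler satisfies $t_{\rm warm}(\epsilon)\ge e^{cN}$.*

*Here $c,C$ may also depend on $P$, $b$ and $\epsilon$.*

Independent draws from $P$ satisfy the condition on the data with probability at least $1-b^{-2}$.

### 3.1. Graphical Conditions

The following operation is a case of the face splitting of Evans (2016).

**Definition 4 (Reducible diagram).** A node $Z$ is *detachable* if it lies in exactly one maximal c-clique and $pa(Z)\cup\{Z\}\subseteq pa(W)$ for every other member $W$ of that clique. Detaching $Z$ deletes its bi-directed arrows. A diagram is *reducible* if a sequence of detachments makes every c-component a c-clique.

For example, take $Z\to X\to Y$ with $Z\leftrightarrow X\leftrightarrow Y$, the diagram in the experiment of Zhang & Bareinboim (2021). Detaching $Z$ gives the instrumental diagram, so it is reducible.

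Reversing one arrow gives the *fork* $Y\leftarrow X\to Z$ with $Y\leftrightarrow X\leftrightarrow Z$, whose observational model is known to be non-convex (Lauand et al., 2023). Its behavior is quite different.

**Theorem 3.**

1. *In a reducible diagram, $\Delta=0$ for all data, and $\mathcal F(P)$ is connected for every $P\in\mathcal M$.*
2. *Suppose all variables are binary, $Y\leftrightarrow X\leftrightarrow Z$ is an induced bi-directed path, and the only directed arrows are $X\to Y$ and $X\to Z$. Then there is a positive $P$ at which the compatible values of $P(Y=1\mid\mathrm{do}(X=0))$ lie in $[0,0.1)\cup(0.9,1]$ and meet both intervals. The barrier is bounded away from zero near any such $P$. For the three-variable fork, these distributions include an open subset of the simplex.*

A graph has no induced three-node path exactly when it is a disjoint union of cliques. Thms. 1 and 3 therefore give the following.

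**Corollary 1.** *Fix a bi-directed graph. The Gibbs samplers mix in time polynomial in $N$, for every acyclic choice of directed arrows, all finite domains and all data, if and only if every c-component is a c-clique.*

This is the condition under which Zhang & Bareinboim (2021, Thm. 1) show that one confounder per c-component suffices.

## 4. Guarantees for Causal Bounds

We analyze the following version of their bounding algorithm. It has an explicit burn-in and stopping time, and it evaluates $\psi$ exactly on each draw.

**Algorithm 1.** Given a sampler and an integer $t$:

1. Run $t$ steps and discard them.
2. After each of the next $t$ steps, draw $\theta$ given the current $\sigma$ and the data, and record $\psi(\theta)$.
3. Return the smallest and largest records, $[\hat l,\hat h]$.

Let $l$ and $h$ be the sharp bounds at $P$. By Lem. 1(a), they are the extremes of $\psi$ on $\mathcal F(P)$.

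**Theorem 4.** *Let the data be drawn independently from $P\in\mathcal M$.*

1. *In a reducible diagram, run either Gibbs sampler from any state with $t=N^{C'}$, where $C'$ is a large enough fixed integer. With probability tending to one, $\hat l\le l+C/N$ and $\hat h\ge h-C/N$. Moreover, $(\hat l,\hat h)\to(l,h)$ in probability.*
2. *For a distribution and effect as in Thm. 3(2), run any local sampler from an exact posterior draw, with $t\le e^{cN}$ and $c=c(P)$ small enough. With probability tending to one, $[\hat l,\hat h]$ lies inside $[0,0.1)$ or inside $(0.9,1]$.*

In the second case, take two SCMs generating $P$, with one effect in each interval. For at least one of them, the output misses the true effect by $0.8$ or more with probability at least $1/2-o(1)$.

Locality is essential to this failure. Consider drawing $\theta$ given $\sigma$, proposing $\theta'\sim\Pi$, accepting with probability $\min\{1,L(\theta')/L(\theta)\}$, and redrawing $\sigma$. By Lem. 2, this transition dominates $N^{-C}\pi$. It therefore mixes in polynomial time in every diagram, and the proof of Thm. 4(1) applies to it. This is a brute-force remedy, and the exponent we obtain grows with the model.

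## 5. Conclusion

The time needed to sample causal bounds is governed by the geometry of a finite canonical model. Its likelihood barrier gives the exact exponential rate from the worst start. For generic distributions and warm starts, the connectedness of its fiber separates quadratic from exponential mixing. All of our rates concern growing samples in a fixed diagram. Corol. 1 is exact for bi-directed graphs, whereas for an individual diagram we have shown only that reducibility is sufficient.

## Appendix. Proofs

We may assume that $N$ is large, since the finitely many remaining data sets are absorbed into the constants.

### A.1. Proof of Lemma 1

The *slice* $\kappa^i$ of a state $i$ of $R$ consists of all rows of children of $R$ with $r_R=i$. With everything else fixed,
$$P_\theta=\sum_iw_R(i)F(\kappa^i),$$
where $F$ takes values in the $(d-1)$-dimensional simplex. The same kind of formula holds for $\psi$.

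**(a)** A countable mixture of bounded points in $\mathbb R^d$ lies in their convex hull. By Carathéodory's theorem, $d+1\le K$ states of $R$ therefore suffice to preserve $(P_\theta,\psi)$. Treat each $R$ in turn and pad. To preserve $P_\theta$ alone, $d$ states suffice.

**Exchange step.** Consider two models related by a move through $R$, in both of which $R$ has $k\ge K$ states. In each, move $w_R$ linearly to a vector with at most $d$ nonzero entries and the same distribution.

A slice of weight zero can be changed freely, and weight can be transferred between equal slices. We can thus bring the first support into $\{1,\dots,d\}$ and the second into $\{d+1,\dots,2d\}$. Now make all slices of the two models agree, and interpolate the weights. The resulting path is piecewise linear, and its distributions lie on the segment between the two original distributions.

**(b)** Pad the chain into a common $\Theta_k$, using uniform new rows. The exchange step gives a semialgebraic path $\theta(t)$ with distributions in the required hull. We now reduce one variable $R$ to $K$ states along this path.

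For each $t$, choose weights $u(t)$ for $R$ with at most $d$ nonzero entries that reproduce $P_{\theta(t)}$. The choice can be made semialgebraic (Bochnak et al., 1998). After removing finitely many points from $[0,1]$, the function $u$ is then continuous with constant support on each remaining interval, and it has one-sided limits.

On the closure of each interval we obtain a path in which $R$ has at most $d$ states, which we pad to $K$. At a junction, the two limiting models have the same distribution and differ by a move through $R$. Join them by the exchange step with $K$ states, and treat the two endpoints in the same way. The new path is semialgebraic and has no new distributions. Repeat for each $R$.

**(c)** Restrict each infinite weight vector in the chain to its first $j$ states and renormalize. The result is still a chain, and $L>\gamma$ on it for large $j$. Since $\{Q:L(Q)>\gamma\}$ is convex, (b) applies.

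**(d)** By (a) and the exchange step, every point of $\mathcal F_k(P)$ is joined within $\mathcal F_k(P)$ to the padded copy of $\mathcal F(P)$. ∎

### A.2. Proof of Lemma 2

The first $K$ weights of $R$ have joint density at least $\alpha_R^K(1-\sum_{i\le K}w_R(i))^{\alpha_R-1}$. Regard these weights and their remainder as a point of a simplex. Consider the points $(1-1/N)(w_R^\circ,0)+y/N$, where $y$ is a probability vector with all entries at least $1/(2K+2)$. They have volume at least $N^{-C}$, and the density on them is at least $N^{-C}$. The same argument applies to each of the boundedly many relevant rows. Independence gives the bound on the prior mass.

On $B(\theta^\circ)$, each term of $p_{\theta^\circ}(\sigma)$ is retained up to a factor $(1-1/N)^{(m+|\boldsymbol V|)N}\ge c$. Summing over $\sigma$ gives the bound on $L$. Likewise, $\psi$ and $1-\psi$ are each retained up to a factor $1-C/N$. For the last claim, take $\theta^\circ$ to be a maximizer of $L$, which exists in $\Theta_K$ by Lem. 1(a). ∎

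We also record a consequence of the Chinese restaurant and Dirichlet-multinomial prediction rules:

**(P)** Given fewer than $N$ observations and their partitions, every value and every choice of blocks for one more observation has probability at least $N^{-C}$. Hence $p(\sigma)\ge N^{-CN}$.

### A.3. Proof of Lemma 3 and Theorem 1(1)

We have $P_{\theta^\flat}\ge(1-1/N)^{|\boldsymbol V|}P_\theta$ and $P_{\theta^\flat}\ge N^{-C}$. If $L_{-n}$ is the likelihood without observation $n$, it follows that
$$L(\theta^\flat)\ge cL(\theta),\qquad L(\theta^\flat)\ge N^{-C}L_{-n}(\theta).\tag{1}$$
Classes are invariant under renumbering states. They are open in the product topology on sticks and rows, since nearby models are linked by replacing one factor at a time. In particular, $A$ is measurable.

We claim that, under the joint posterior,
$$\mathbb E\operatorname{Var}(\mathbb 1_A\mid T)\le N^C\gamma/Z_N\quad\text{for every }T\in\{\sigma_{-n},\sigma_{-R}\}.\tag{2}$$
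For each partition recorded in $T$, number the occupied states first, in order of appearance, and the other states after them in their original order.

**The case $T=\sigma_{-n}$.** Let $\rho$ be the law of $\theta$ given $T$ and all data except $\boldsymbol v_n$. The factors are independent under $\rho$, because the complete-data likelihood is a product over factors. Conditioning also on $\boldsymbol v_n$ multiplies $\rho$ by $P_\theta(\boldsymbol v_n)/\zeta\le1/\zeta$, where the normalizer satisfies $\zeta\ge N^{-C}$ by (P).

Draw $\theta,\theta'$ independently from $\rho$, and turn one into the other factor by factor. Every model in this chain has law $\rho$. If all of them satisfy $L(\cdot^\flat)>\gamma$, then $\mathbb 1_A(\theta)=\mathbb 1_A(\theta')$. Hence
$$\operatorname{Var}(\mathbb 1_A\mid T)\le C\zeta^{-2}\rho\{L(\theta^\flat)\le\gamma\}.$$
The posterior probability of $T$ is $\zeta/Z_N$ times the prior probability of $T$ together with the other $N-1$ observations. Averaging over $T$ therefore gives at most
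$$\frac{N^C}{Z_N}\int L_{-n}(\theta)\,\mathbb 1\{L(\theta^\flat)\le\gamma\}\,d\Pi.$$
Now (1) proves (2).

**The case $T=\sigma_{-R}$.** Given $T$ and all the data, treat $w_R$ and the kernels of the children of $R$ as one group. This group and the remaining factors are mutually independent, and replacing the group is a single move. The same argument bounds the left side of (2) by
$$C\,\Pi_N\{L(\theta^\flat)\le\gamma\}\le C\gamma/Z_N.\tag{3}$$

**The set $S$.** Put $S=\{\Pr(A\mid\sigma)>1/2\}$ and $S_T=\{\Pr(A\mid T)>1/2\}$. The indicator of $S_T$ differs from $\mathbb 1_A$ with probability at most twice the left side of (2). The indicator of $S$ does at least as well, since $T$ is a function of $\sigma$. This proves the first assertion.

If a transition preserves $T$ and crosses $S$, then $\mathbb 1_S\ne\mathbb 1_{S_T}$ at one of its two ends. A union bound over the $N+m$ choices of $T$ proves the second assertion. ∎

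**Proof of Theorem 1(1).** Since $t_{\rm mix}\ge1$, we may assume that $e^{N\Delta}$ exceeds a large fixed power of $N$. By Def. 2, there are $\theta_0,\theta_1\in\Theta_K$ with $L_0=\min_iL(\theta_i)>0$ that no path joins while keeping $L\ge\gamma:=e^{1-N\Delta}L_0$.

Replacing factors one at a time stays inside $B(\theta_i)$. By Lem. 2 and (1), $B(\theta_i)$ thus lies in the $\gamma$-class of $\theta_i$.

The two classes differ. Otherwise, since smoothing preserves moves, Lem. 1(c) would join $\theta_0^\flat$ to $\theta_1^\flat$ by a path with $L>\gamma$. The segments from $\theta_i$ to $\theta_i^\flat$ have $L\ge cL_0>\gamma$, which gives a contradiction.

Apply Lem. 3 to the class of $\theta_0$. By Lem. 2, both $S$ and its complement have $\pi$-mass at least $N^{-C}L_0/Z_N$. The bottleneck inequality (Levin & Peres, 2017, §7.2) bounds $t_{\rm mix}$ below by the smaller mass divided by four times the crossing probability. This is at least $N^{-C}L_0/\gamma$. ∎

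### A.4. Proof of Lemma 4 and Theorem 1(2)

For the supremum over $\Theta_K$, apply Lem. 2 at a maximizer of $p_{\theta'}(\sigma)$.

For $\theta'\in\mathcal C(\theta)$, expand $p_{\theta'}(\sigma)$ as a sum over injective assignments of states to the blocks of each partition. Each term is a product of weights times a product of kernel entries. The kernel product is independent of the processes $\Gamma_R$, and its mean $k(\sigma)$ is the same for all assignments. Also,
$$p(\sigma)=k(\sigma)\prod_R\mathrm{CRP}(\sigma_R),\qquad \mathrm{CRP}(\sigma_R)=\frac{\Gamma(\alpha_R)}{\Gamma(\alpha_R+N)}\prod_i\alpha_R(n_i-1)!,$$
where the $n_i$ are the block sizes. Replace the supremum over exceptional sets by a sum, and use $(1+1/N)^N\le e$. It then suffices to prove, for a single $R$,
$$\mathbb E\sum_I\sum_{\phi}\sup_u\prod_iu(\phi(i))^{n_i}\le N^C\,\mathrm{CRP}(\sigma_R).\tag{4}$$
Here $I$ ranges over ordered tuples of $j\le d$ distinct heavy states, $\phi$ ranges over assignments, and $u$ is proportional to $w_R$ outside $I$.

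Fix $j$, the set $\mathcal B$ of blocks sent into $I$, and their positions in $I$. There are at most $N^C$ such choices. Put $N'=N-\sum_{i\in\mathcal B}n_i$, and let $u_0$ be the mass of $u$ outside $I$. The multinomial theorem gives
$$u_0^{N'}\prod_{i\in\mathcal B}u(\phi(i))^{n_i}\le\frac{N'!\prod_{i\in\mathcal B}n_i!}{N!}.$$
The remaining weight product, summed over assignments of the other blocks, is the probability of the partition $\sigma_R\setminus\mathcal B$ under the normalized process $\Gamma_R\setminus I$.

For nonnegative $H$, the multivariate Mecke formula (Last & Penrose, 2017, Ch. 4) states that
$$\mathbb E\sum_IH(\Gamma_R\setminus I)=\Lambda^j\,\mathbb EH(\Gamma_R),\qquad\Lambda=\alpha_R\int_\delta^\infty\frac{e^{-x}}x\,dx\le CN^2.$$
The contribution of our fixed choice to (4), divided by $\mathrm{CRP}(\sigma_R)$, is therefore at most
$$\Lambda^j\,\frac{\Gamma(\alpha_R+N)\,N'!}{N!\,\Gamma(\alpha_R+N')}\prod_{i\in\mathcal B}\frac{n_i}{\alpha_R}\le N^C.\qquad∎$$

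**Proof of Theorem 1(2).** Fix a function $f(\sigma)$ and put
$$J(\sigma)=\sum_n\big(f(\sigma)-\mathbb E_\pi[f\mid\sigma_{-n}]\big)^2.$$
The Dirichlet form of the observation-wise sampler is $\mathcal E(f)=\pi(J)/N$.

Let $g(\theta)$ and $s(\theta)$ be the mean and variance of $f$ under $\mu_\theta=p_\theta/L(\theta)$. Given $\theta$, the exogenous states of different observations are independent. The Efron–Stein inequality thus gives
$$s(\theta)\le\mu_\theta(J),\qquad\text{and hence}\qquad\int s\,d\Pi_N\le N\mathcal E(f).\tag{5}$$

Call two models *close* if their laws $q(\cdot\mid\boldsymbol v_n)$ are within total variation distance $1/(2N)$ for all $n$. Then $\mu_\theta\wedge\mu_{\theta'}$ has mass at least $1/2$. Integrating $(g-g')^2\le2(f-g)^2+2(f-g')^2$ against it gives
$$(g(\theta)-g(\theta'))^2\le4\big(s(\theta)+s(\theta')\big).\tag{6}$$

Call $\theta$ *good* if the non-heavy states of each $R$ have total weight at most $\delta^{1/4}$ and $\min_{\boldsymbol v}P_\theta(\boldsymbol v)\ge\delta^{1/8}$. The remaining models have prior mass at most $C\delta^c$. Indeed, the sum of the Poisson points below $\delta$ has mean at most $\alpha_R\delta$, and the sum of all points has a Gamma law. Also, $P_\theta(\boldsymbol v)$ is at least its term at $\boldsymbol r=(1,\dots,1)$ in stick-breaking order, which is a product of finitely many Beta variables.

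Fix a maximizer $\theta^*\in\Theta_K$ of $L$. We connect each good $\theta$ to $\theta^*$ by a sequence of close models, in three stages.

1. Delete the non-heavy states and renormalize. The result is close to $\theta$ and has likelihood at least $L(\theta)/2$.
2. For each $R$ in turn, move its weights in $2N$ equal steps to a vector on at most $d$ heavy states with the same observational distribution. Since that distribution is fixed, $q$ varies linearly, so consecutive models are close. All these models lie in $\mathcal C(\theta)$. The last one can be identified with a point of $\Theta_K$.
3. Follow a path in $\Theta_K$ to $\theta^*$ on which $L\ge e^{-N\Delta-1}L(\theta)/2$. The conditional laws $q$ trace a continuous curve in a cube of dimension at most $dK^m$. Cover the cube by $N^C$ closed cells, so small that two models in one cell are close. Join two cells if they share a point of the curve. A shortest route in this graph selects at most $N^C$ models on the path, with consecutive ones close.

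Applying (6), Cauchy–Schwarz and (5) along the sequence gives
$$(g(\theta)-g(\theta^*))^2\le\frac{N^Ce^{N\Delta}}{L(\theta)}\sum_\sigma M_\theta(\sigma)J(\sigma).$$
By Lem. 4, the integral of the left side over good models, against $\Pi_N$, is at most $N^Ce^{N\Delta}\mathcal E(f)$.

The other models contribute at most $C\delta^c\operatorname{osc}(f)^2/Z_N$, where $\operatorname{osc}(f)=\max f-\min f$. By (P),
$$\operatorname{osc}(f)^2\le\frac{2\operatorname{Var}_\pi f}{\min\pi}\le2Z_NN^{CN}\operatorname{Var}_\pi f.$$
Their contribution is thus at most $\frac12\operatorname{Var}_\pi f$. Since $\operatorname{Var}_\pi f\le\int[s+(g-g(\theta^*))^2]\,d\Pi_N$, we conclude that
$$\operatorname{Var}_\pi f\le N^Ce^{N\Delta}\mathcal E(f).$$

Given $\sigma_{-n}$, the $m$ block choices range over a product set. By (P), their law is within a factor $N^C$ of the uniform law. Efron–Stein for the uniform law shows that $\mathcal E(f)$ is at most $N^C$ times the single-site Dirichlet form.

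Both samplers therefore have spectral gap at least $N^{-C}e^{-N\Delta}$. Their kernels are averages of orthogonal projections, so $t_{\rm mix}\le\lceil\mathrm{gap}^{-1}\log(4/\min\pi)\rceil$. Another use of (P) completes the proof. ∎

### A.5. Proof of Theorem 2

In this subsection, constants may depend on $P$, $b$, $\epsilon$ and the chosen charts.

**Step 1: charts.** Regard every stick and every row as a point of a simplex. Let $\mathcal X$ be the set of coordinate sequences with $\sum_i\beta_{R,i}=\infty$ for all $R$, with the product topology. It has full prior mass. On $\mathcal X$, the map $P_\theta$ is polynomial in any finite set of coordinates, with coefficients continuous in the others.

The Zariski closure of $\mathcal M$ is irreducible of dimension $D$. Its nonsingular points form a $D$-manifold $\mathcal V$, and its singular points form an algebraic set of smaller dimension.

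Call $\theta$ *regular* if all its coordinates are interior, $P_\theta\in\mathcal V$, and $\partial_\xi P_\theta$ has rank $D$ for some $D$-tuple $\xi$ of scalar coordinates. Prior-almost every $\theta$ is regular. To see this, fix all coordinates involving states beyond $K$. The polynomial map in the remaining coordinates has image $\mathcal M$, as one sees by setting $\beta_{R,K}=1$. It therefore has rank $D$ and values in $\mathcal V$ almost everywhere, and Fubini's theorem applies.

By the implicit function theorem with parameters, each regular point has arbitrarily small open neighborhoods $U$ on which $P_\theta$ can replace $\xi$ as a coordinate, so that
$$U\cong O\times I\times\text{(tail)}.$$
Here $O$ is a coordinate ball in $\mathcal V$, and $I$ is a box for the other scalar coordinates of finitely many *head* simplices, which include those containing $\xi$. All remaining simplices form the tail and are unrestricted.

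We choose $U$ so that $P_\theta$ and the head simplices stay away from their boundaries and $(\partial_\xi P_\theta)^{-1}$ is bounded. We call such a $U$ a *chart*. On a chart, the prior is within constant factors of volume on $O\times I$ times the tail prior. The chart is *over $P$* if $P\in O$.

**Step 2: the generic set.** Countably many charts $U_1,U_2,\dots$ cover the regular points. Hence the prior law of $P_\theta$ has a density $\varphi_0$ on $\mathcal V$. Let $\varphi_j$ be the density contributed by models outside $U_1\cup\dots\cup U_j$. Then $\varphi_j\downarrow0$ almost everywhere.

By the theorems of Lebesgue and Sard, almost every $P\in\mathcal M$ has the following properties.

- It is positive, lies in $\mathcal V$, and is on the boundary of no $O_j$.
- It is a Lebesgue point of every $\varphi_j$, and $\varphi_j(P)\to0$.
- It is a regular value of $\theta\mapsto P_\theta$, as a map into $\mathcal V$, on every open face of every $\Theta_k$.

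Fix such a $P$.

**Step 3: linking charts.** By the last property, $\mathcal F_k(P)$ is a manifold with corners. Its intersection with the interior of $\Theta_k$ is dense in it, and is connected if $\mathcal F_k(P)$ is connected.

Represent an interior point of $\Theta_k$ in $\mathcal X$ by setting $\beta_{R,k}=1$, all later sticks to $1/2$, and all new rows to be uniform. Take a compact path of such points in the fiber. Lower the sticks $\beta_{R,k}$ slightly, and restore the distribution $P$ by the implicit function theorem, using a continuous right inverse of the derivative along the path. This gives an arbitrarily near path of regular points with distribution $P$. In particular, every neighborhood of a represented fiber point contains a chart over $P$.

Conversely, every chart over $P$ contains a represented fiber point for all large $k$, since its tail is unrestricted. Suppose $\mathcal F(P)$ is connected. By Lem. 1(d), any two charts over $P$ are then joined by a path of regular points with distribution $P$. Covering this path gives a finite sequence of charts in which each consecutive intersection contains a chart over $P$.

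**Step 4: posterior mass.** Since $N\,\mathrm{KL}(\hat P\|P)\le C$, Pinsker's inequality gives
$$L(Q)/L(P)\le Ce^{-cN\|Q-P\|^2}.$$
Let $E_N$ be the event that $P_\theta$ lies in the coordinate ball of radius $a/\sqrt N$ about $P$, where $a\ge1$ is fixed. On $E_N$, the ratio $L(\theta)/L(P)$ is also bounded below by a constant depending on $a$.

The $\varphi_j$-mass of a ball of radius $t$ about $P$ is at most $(C\varphi_j(P)+o(1))t^D$ as $t\to0$, and is $O(t^D)$ for all $t$. Integrating the Gaussian bound, and using one chart over $P$ for a lower bound, gives $Z_N\asymp N^{-D/2}L(P)$. The same estimates give two facts for large $N$.

- **(i)** Every chart $U$ over $P$ has $\Pi_N(U\cap E_N)\ge c_U>0$.
- **(ii)** For every $\eta>0$, there are $a$ and finitely many charts over $P$ whose union, intersected with $E_N$, has posterior mass at least $1-\eta$.

For (ii), take $a$ large and $j$ with $\varphi_j(P)$ small. Those of $U_1,\dots,U_j$ that are not over $P$ eventually miss $E_N$.

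**Step 5: a gradient bound.** At a point $x$ of a simplex, give a tangent vector $y$ the squared length $\sum_iy_i^2/x_i$. Add these squared lengths over all simplices. Let $y$ be a unit vector involving finitely many simplices, and let $S_y$ be the derivative along $y$ of the log-probability of one complete observation $(\boldsymbol r,\boldsymbol v)$.

Generate that observation by tossing the stick coins in order and then sampling the rows in causal order. Each simplex is used at most once, and the contributions to $S_y$ are martingale differences. Thus $\mathbb ES_y^2\le1$, and consequently $|\partial_yP_\theta(\boldsymbol v)|\le1$.

With $f,g,s$ as in A.4, the derivative $\partial_yg$ is the covariance, given $\theta$ and the data, of $f$ with $\sum_nS_y(\boldsymbol r_n,\boldsymbol v_n)$. The summands are conditionally independent, and each has second moment at most $1/\min P_\theta$. On every chart we therefore have
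$$\|\nabla g\|^2\le CN\,s(\theta).\tag{7}$$
The bounds on $\partial_yP_\theta$ and $(\partial_\xi P_\theta)^{-1}$ show that a unit vector in chart coordinates has bounded length in the original coordinates. So (7) also holds in chart coordinates, with the Euclidean metric on $O\times I$.

**Step 6: the quadratic upper bound.** The posterior conditioned on $U\cap E_N$ is within constant factors of a product of three kinds of laws: uniform on a ball, uniform on a box, and Dirichlet laws for the tail.

Each satisfies a Poincaré inequality with a constant bounded in $N$. For $\mathrm{Dir}(\lambda)$ and the metric of Step 5, that constant is $1/\sum_i\lambda_i$, by the spectrum of the Wright–Fisher operator (Shimakura, 1977). Poincaré inequalities tensorize over countable products. Together with (7), (i) and (5), this gives
$$\operatorname{Var}_{\Pi_N}(g\mid U\cap E_N)\le CN^2\mathcal E(f).$$

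Assume $\mathcal F(P)$ is connected. Take the charts in (ii) and add finitely many linking charts from Step 3. By (i), consecutive pieces overlap in posterior mass at least $c$. The conditional means of $g$ on them thus differ by at most $CN\sqrt{\mathcal E(f)}$. Adding (5), we obtain
$$\operatorname{Var}_\pi f\le C_\eta N^2\mathcal E(f)+\eta\operatorname{osc}(f)^2.\tag{8}$$

Let $f_t$ be the density, relative to $\pi$, after $t$ steps from $\mu\le\pi/\epsilon$. Then $0\le f_t\le1/\epsilon$. The kernel has spectrum in $[0,1]$, so $\operatorname{Var}f_t-\operatorname{Var}f_{t+1}\ge\mathcal E(f_t)$. Some $j\le t$ therefore has $\mathcal E(f_j)\le1/(\epsilon^2t)$. Taking $\eta=\epsilon^4$ in (8) gives
$$\operatorname{Var}f_t\le\operatorname{Var}f_j\le CN^2/t+\epsilon^2.$$
Total variation distance is at most $\frac12\sqrt{\operatorname{Var}f_t}$, so $t_{\rm warm}(\epsilon)\le CN^2$.

**Step 7: the quadratic lower bound.** Fix $R$, and put $f(\sigma)=\sum_i(n_i/N)^2$, where the $n_i$ are the block sizes of $\sigma_R$. One step changes $f$ by at most $2/N$, so $\mathcal E(f)\le2/N^2$.

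Let $\chi(\theta)=\sum_iw_R(i)^2$, which is continuous on $\mathcal X$. Given $\theta$ and the data, the empirical state frequencies of $R$ have total variance at most $1/N$. Their mean is within $\|\hat P-P_\theta\|_1$ of $w_R$. By Step 4, $\mathbb E|f-\chi|\to0$ under the joint posterior.

Splitting every state of an interior fiber point into two equal copies preserves $P$ and halves $\chi$. By Step 3, there are thus two charts over $P$ on which the ranges of $\chi$ are separated. Fact (i) then gives $\operatorname{Var}_\pi f\ge c$, with $c$ independent of $\epsilon$.

Start from $\mu=f\pi/\pi(f)$, which is at most $\pi/c$. By the spectral theorem, after $t\le cN^2/4$ steps the mean of $f$ exceeds $\pi(f)$ by at least
$$\frac{\operatorname{Var}_\pi f-t\,\mathcal E(f)}{\pi(f)}\ge c/2.$$
Since $0\le f\le1$, this proves the lower bound for small $\epsilon$.

**Step 8: disconnected fibers.** Split $\mathcal F(P)$ into nonempty compact sets $F_0,F_1$ with disjoint open neighborhoods $W_0,W_1\subset\Theta_K$. The inequality $L(Q)>e^{-Na}L(P)$ implies $\mathrm{KL}(\hat P\|Q)<a+\mathrm{KL}(\hat P\|P)$. By Pinsker's inequality and compactness, there is therefore an $a>0$ such that, for all $\hat P$ near $P$,
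$$\{\theta\in\Theta_K:L(\theta)>\gamma\}\subset W_0\cup W_1,\qquad\gamma=e^{-Na}L(P).\tag{9}$$
This holds for every positive $P$ with a disconnected fiber, and it implies $\Delta(\hat P)\ge a$.

For our generic $P$, choose interior points $\theta_i\in F_i$. For large $N$ we have $\theta_i^\flat\in W_i$. By (9) and Lem. 1(c), the two points lie in different $\gamma$-classes.

Replacing factors one at a time shows that each class contains a fixed neighborhood of the representative of $\theta_i$ in $\mathcal X$. By Step 3 and (i), both classes have posterior mass at least $c$. Lems. 2 and 3 now give a set $S$ with $\pi(S),\pi(S^c)\ge c$ and crossing probability at most $N^Ce^{-Na}$. Starting from $\pi(\cdot\mid S)$ proves part 2. ∎

### A.6. Proof of Theorem 3

**Part 1.** We transform any finite model by moves that preserve $P_\theta$. For each $R$ we keep a set of *active* children, and the kernels of its other children ignore $R$. Initially all children are active.

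To detach $Z$, let $R$ be its only active exogenous parent. Replace $R$ by independent variables $R_{z,pa_Z}$, one for each value of $(Z,pa_Z)$, with laws proportional to $w_R(r)\kappa_Z(z\mid pa_Z,r)$. If a normalizer vanishes, use any law. Give $Z$ the kernel $\sum_rw_R(r)\kappa_Z(z\mid pa_Z,r)$. Every other active child observes $(Z,pa_Z)$, and we let it read the corresponding variable. This is a move through $R$, it preserves $P_\theta$, and it makes $Z$ inactive.

If the active set of $R$ is now contained in that of another variable $R'$, append an independent copy of $R$ to $R'$. Let the active children of $R$ read this copy instead. This is a move through $R'$, and it empties the active set of $R$. After these steps, the nonempty active sets are again the maximal c-cliques of the current diagram, apart from the detached nodes.

At the end of the reduction, the active sets are disjoint. The likelihood is then a product over *groups*, where a group is a variable $R$ with its active children, or a detached node. Given two models in this form, replacing one group of the first by that of the second is a move. Replace first the groups for which the second model has the larger likelihood factor, and then the rest. The likelihood never falls below the smaller of its two endpoint values. Lem. 1(b) and log-concavity of $L(Q)$ give $\Delta=0$.

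The same argument applies to the function $\prod_{\boldsymbol v}Q(\boldsymbol v)^{P(\boldsymbol v)}$, whose unique maximizer is $Q=P$. It joins any two points of $\mathcal F(P)$ within the fiber.

**Part 2.** First consider the fork. Put $a_1=0.05$ and $a_2=0.95$. Under $P^0$, let $Y=Z\sim\mathrm{Bern}(a_1)$, and let $X\oplus Y\sim\mathrm{Bern}(a_2)$ be independent of $Y$. Two SCMs generate $P^0$. Both use independent bits $U_1,U_2$ and set $X=U_1\oplus U_2$:

| | Means of $(U_1,U_2)$ | $Y$ | $Z$ | $\psi$ |
|---|---|---|---|---|
| First SCM | $(a_1,a_2)$ | $U_1$ | $X\oplus U_2$ | $a_1$ |
| Second SCM | $(a_2,a_1)$ | $X\oplus U_1$ | $U_2$ | $a_2$ |

No other value of $\psi$ is possible. In any compatible SCM, the response pairs $(Y_0,Y_1)$ and $(Z_0,Z_1)$ are independent. Since $Y=Z$ almost surely, the supports of $(Y_0,Y_1)$ and $(1-Z_0,1-Z_1)$ are disjoint subsets of $\{0,1\}^2$.

All values of $(X,Y)$ and of $(X,Z)$ have positive probability, so each support takes both values in each coordinate. The supports must therefore be $\{00,11\}$ and $\{01,10\}$, in some order. Hence either $Y_0=Y$ almost surely or $Y_0=X\oplus Y$ almost surely, which gives $\psi\in\{a_1,a_2\}$.

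By compactness of $\Theta_K$ and Lem. 1(a), for every $P$ near $P^0$ the compatible effects lie in $[0,0.1)\cup(0.9,1]$.

Now vary $a_1,a_2$ slightly. In both SCMs, pass $Y$ and $Z$ through independent, strictly positive channels that depend on $X$ and are near the identity. Use the same channels in both SCMs. They still generate a common distribution, which is now positive, and their effects stay in different intervals.

These distributions fill an open set. Indeed, $P(X=1)=a_1+a_2-2a_1a_2$ has nonzero derivative in $a_1$. Given $X=x$, let $\rho_x\in(0,1)$ be the mean of the common input to the two channels. Let $s_x,s'_x$ be their slopes, that is, the differences between the output means at inputs $1$ and $0$. The two output means and the covariance $\rho_x(1-\rho_x)s_xs'_x$ can be varied independently. The parametrization thus has rank $1+3+3=7$.

In a larger diagram, let the other variables be independent fair bits. No exogenous variable is a parent of both $Y$ and $Z$. Grouping the parents of $Y$, grouping the parents of $Z$, and averaging out the rest turns any compatible model into a model of the fork. Both SCMs above also extend to the larger diagram. In every case $\psi$ disconnects the fiber, and (9) gives the bound on the barrier. ∎

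### A.7. Proof of Theorem 4

**Part 1.** By Thms. 1 and 3, $t_{\rm mix}\le N^C$. After $Nt_{\rm mix}$ steps from any state, the law of a recorded model is therefore within $2^{-N}$ of $\Pi_N$.

Since $\mathbb E_P[Z_N/L(P)]\le1$, we have $Z_N\le NL(P)$ with probability at least $1-1/N$. Let $\theta_l,\theta_h\in\mathcal F(P)$ attain the sharp bounds. On this event, Lem. 2 gives both $B(\theta_l)$ and $B(\theta_h)$ posterior mass at least $N^{-C}$. For large enough $C'$, the recorded models visit both sets with probability tending to one. This proves the two inequalities.

Fix $\eta>0$. With probability tending to one, $L(Q)\le e^{-c_\eta N}L(P)$ for all $Q$ with $\|Q-P\|>\eta$. By Lem. 2, these distributions have exponentially small posterior mass. A union bound shows that, with probability tending to one, all recorded models satisfy $\|P_\theta-P\|\le\eta$. By compactness and Lem. 1(a), the effects of such models lie in a neighborhood of $[l,h]$ that shrinks to $[l,h]$ as $\eta\to0$.

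**Part 2.** Choose $\eta>0$ so that $W_0=\{\psi<0.1-\eta\}$ and $W_1=\{\psi>0.9+\eta\}$ cover the fiber. With probability tending to one, (9) holds for these sets.

By Lem. 1(a), every model with $L(\theta^\flat)>\gamma$ has $\psi(\theta^\flat)$ in one of the two ranges. By Lem. 1(c), that range is constant on each $\gamma$-class. Let $A$ be the union of the classes in the lower range, and take $S$ from Lem. 3.

By Lems. 2 and 3 and (3), each of the following has probability at most $N^Ce^{-Na}$ at a given stationary step:

- the sampler crosses $S$;
- the recorded model has $\mathbb 1_A(\theta)\ne\mathbb 1_S(\sigma)$;
- the recorded model has $L(\theta^\flat)\le\gamma$.

For $c<a$, with probability tending to one none of these occurs during $2t\le2e^{cN}$ steps. All recorded values of $\psi(\theta^\flat)$ then lie in the same range. Finally, $|\psi(\theta)-\psi(\theta^\flat)|\le|\boldsymbol V|/N<\eta$, which proves the claim. ∎
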